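# Undecidability of well-posedness, stability and controllability for mixed-order port-Hamiltonian systems on a one-dimensional spatial domain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite networks of linear port-Hamiltonian systems of different orders on the interval $(0,\pi)$, with constant coefficients and boundary matrices over $\mathbb Q(i)$. We show that no algorithm decides whether such a network is well-posed, even if it is impedance passive and exponentially stable and has a single input and output. Semigroup generation under general boundary conditions is undecidable as well. So are exponential stability, exact controllability and exact observability of well-posed passive networks. None of these five properties, and none of their negations, is even semi-decidable. The differential equations, whose orders are large, can be fixed once and for all, so that only the boundary matrices vary. We also give a fourth-order system that is well-posed exactly when a parameter in its Hamiltonian density is badly approximable.

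## 1. Introduction

Models of flexible structures are often assembled from one-dimensional components that exchange power through their endpoints. The components need not have the same differential order, as a string attached to a beam shows. Before designing a controller for such a model, one wants to know that it is well-posed, that is, that the state and the output depend continuously on the initial state and the input.

A central aim of the theory of port-Hamiltonian systems has been to read off such properties from the matrices that define the model. Generation of a contraction semigroup is characterized by a matrix inequality for every order [14], and dissipativity also suffices for networks of mixed order [1]. For first-order systems there is a matrix test for generation of a $C_0$-semigroup [10], and generation implies well-posedness [22]. Elghazi, Jacob and Zwart [7] recently proved that a second-order system with full boundary control and observation is well-posed if and only if a certain matrix is invertible. Sufficient conditions for exact controllability are given in [7, 9], and for exponential stability in [1, 2]. Jagt and Peet [11] verify semigroup generation for one-dimensional equations by convex optimization.

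These results suggest looking for a test that covers all orders and all interconnections. We prove that there is none, whether by matrix conditions or by any other algorithm. We consider the networks of [1] with constant coefficients,

$$
\begin{aligned}
\frac{\partial x_j}{\partial t}(\zeta,t)&=\sum_{k=0}^{N_j}P_{j,k}\frac{\partial^k}{\partial\zeta^k}\mathcal H_jx_j(\zeta,t),\qquad \zeta\in(0,\pi),\quad j=1,\dots,J,\\
u(t)&=W_{B,1}\tau(\mathcal Hx)(t),\qquad 0=W_{B,2}\tau(\mathcal Hx)(t),\qquad y(t)=W_C\tau(\mathcal Hx)(t).
\end{aligned}\tag{1.1}
$$

Here $x_j(\zeta,t)\in\mathbb C^{n_j}$, $P_{j,k}^*=(-1)^{k+1}P_{j,k}$, the matrix $P_{j,N_j}$ is invertible, and $\mathcal H_j$ is positive definite. The trace $\tau$ lists the derivatives of order less than $N_j$ of the $j$-th component at both endpoints. The matrices $W_{B,1}$ and $W_{B,2}$ together have $\sum_j n_jN_j$ rows, and $W_C$ has as many rows as $W_{B,1}$, possibly none. All these rows are linearly independent. We call (1.1) a *network*, and we call it *rational* if all its matrices have entries in $\mathbb Q(i)$.

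For a polynomial $Q\in\mathbb Z[X_1,\dots,X_d]$, let
$$S(Q)=\{c_1 \mid c\in\mathbb Z^d,\ Q(c)=0\}.$$
From $Q$ we compute three rational networks for which the following statements are equivalent (Theorems 4.3, 4.4 and 5.2):

- the set $S(Q)$ is finite;
- the first network, which is impedance passive and exponentially stable and has one input and one output, is well-posed;
- the operator of the second network generates a $C_0$-semigroup;
- the third network, which is impedance passive and well-posed, is exponentially stable, or equivalently exactly controllable, or equivalently exactly observable.

The negative solution of Hilbert's tenth problem then makes all five properties undecidable. For generation, and for well-posedness and exponential stability of passive networks, we also determine the exact degree of unsolvability: these problems are $\Sigma^0_2$-complete (Corollaries 4.5 and 5.3).

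The construction uses several different orders, most of them large, and it uses the length $\pi$. We do not prove undecidability for systems of a single order, or for rational data on $(0,1)$. However, Section 6 shows that tests by polynomial equations and inequalities already fail for passive systems of the single order four.

Undecidability of stability is known for switched linear systems [4, 23] and for polynomial vector fields [12, 18]. The spectral gap of quantum spin chains is undecidable too [3]. We know of no earlier undecidability result for the above properties of linear constant-coefficient equations on an interval. It is classical that Diophantine approximation affects the control of networks [6], and it obstructs decision procedures for exponential polynomials [5].

The idea of encoding Diophantine equations in oscillating functions of one real variable is due to Richardson [16]; see also Laczkovich [13]. Their constructions use nested sine functions, which transfer functions of (1.1) do not provide. Instead we use that a component of order $N$ resonates at the frequency $\omega$ when $\omega^{1/N}$ is close to an integer. If the orders are successively halved and these integers are $\nu_0,\nu_1,\dots$, then the detunings of the components measure the integers $\nu_{j+1}-\nu_j^2$. These serve as the unknowns of $Q$. A passive interconnection then makes the damping weak at the frequencies that encode zeros of $Q$.

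Section 2 collects background material. Section 3 constructs passive networks with prescribed frequency-dependent damping. Well-posedness and generation are treated in Section 4, and stability, controllability and observability in Section 5. Sections 6 and 7 contain examples and open questions.

**Notation.** Inner products are linear in the first argument, and $\langle\omega\rangle=\max\{1,|\omega|\}$. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the network, but not on the frequency or the state. A *trigonometric polynomial* is a Laurent polynomial restricted to a torus. It has degree at most $M$ if all exponents of all variables lie in $[-M,M]$.

## 2. Boundary control systems and decision problems

The state space of (1.1) is $X=\prod_j L^2((0,\pi);\mathbb C^{n_j})$, with inner product $\langle x,v\rangle=\sum_j\int_0^\pi v_j^*\mathcal H_jx_j\,d\zeta$. We write $\mathcal A$ for the differential expression in (1.1) and put
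$$D(\mathcal A)=\{x\mid x_j\in H^{N_j},\ W_{B,2}\tau(\mathcal Hx)=0\},\qquad \mathcal Bx=W_{B,1}\tau(\mathcal Hx),\qquad \mathcal Cx=W_C\tau(\mathcal Hx).$$
The *operator of the network* is the restriction $A$ of $\mathcal A$ to $D(\mathcal A)\cap\ker\mathcal B$.

**Definition 2.1.** The network is *impedance passive* if $\operatorname{Re}\langle\mathcal Ax,x\rangle\le\operatorname{Re}\langle\mathcal Bx,\mathcal Cx\rangle$ for all $x\in D(\mathcal A)$. It is *well-posed* if $A$ generates a $C_0$-semigroup $(T(t))_{t\ge0}$ and, for some $t>0$, all classical solutions satisfy
$$\|x(t)\|^2+\|y\|_{L^2(0,t)}^2\lesssim\|x(0)\|^2+\|u\|_{L^2(0,t)}^2 .$$
A well-posed network is *exactly controllable* if, for some $t>0$, the map $\Phi_t:u\mapsto x(t)$ with $x(0)=0$ maps $L^2$ onto $X$. It is *exactly observable* if, for some $t>0$, we have $\|x(0)\|\lesssim\|y\|_{L^2(0,t)}$ whenever $u=0$.

**Lemma 2.2.** *If $s-A$ is injective, then $s\in\rho(A)$, and for every $u$ there is a unique $x\in D(\mathcal A)$ with $\mathcal Ax=sx$ and $\mathcal Bx=u$. If $A$ is dissipative, then it generates a contraction semigroup.*

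*Proof.* The solutions of the differential equation $(s-\mathcal A)x=r$ form an affine space of dimension $\sum_j n_jN_j$. This is also the number of boundary conditions, so uniqueness implies existence. Variation of constants shows that $x$ depends boundedly on $r$. The last assertion follows from the Lumer–Phillips theorem. ∎

With $x$ as in the lemma, the transfer function is given by $\mathcal G(s)u=\mathcal Cx$. We use two standard criteria.

**Theorem 2.3** ([19, Theorem 5.1]; see also [7, 21]). *An impedance passive network is well-posed if and only if $\mathcal G$ is bounded on some vertical line in $\operatorname{Re}s>0$. In that case $\mathcal G(s)$ and $\mathcal C(s-A)^{-1}$ are bounded on every such line.*

The second is the Gearhart–Prüss theorem [8, Section V.1], combined with Lemma 2.2.

**Theorem 2.4.** *If $A$ is dissipative, then its semigroup is exponentially stable if and only if $\|x\|\lesssim\|(i\omega-A)x\|$ for all $x\in D(A)$ and $\omega\in\mathbb R$.*

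We next recall some notions from computability theory [17]. A set is *semi-decidable* if some algorithm halts exactly on its elements. A set $E\subseteq\mathbb N$ belongs to $\Sigma_2^0$ if
$$e\in E\iff\exists k\ \forall l:\ \mathcal R(e,k,l)$$
for a decidable relation $\mathcal R$. A problem is *$\Sigma_2^0$-hard* if every such set reduces to it by a computable map. It is *$\Sigma_2^0$-complete* if it also belongs to $\Sigma_2^0$. Complete sets exist. The halting set and its complement both lie in $\Sigma^0_2$, so neither a $\Sigma_2^0$-hard problem nor its negation is semi-decidable.

**Lemma 2.5.** *For every $E\in\Sigma_2^0$ there are $d\ge1$ and $P\in\mathbb Z[Y,X_1,\dots,X_d]$ such that, for all $e\in\mathbb N$, we have $e\in E$ if and only if $S(P(e,\cdot))$ is finite.*

*Proof.* Consider the pairs $(e,n)\in\mathbb N^2$ such that for every $k\le n$ some $l$ violates $\mathcal R(e,k,l)$. They form a semi-decidable set, whose section at $e$ is finite exactly when $e\in E$. By the Davis–Putnam–Robinson–Matiyasevich theorem [15] and Lagrange's four-square theorem, every semi-decidable subset of $\mathbb N^2$ is the projection of the integer zero set of an integer polynomial. ∎

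**Lemma 2.6.** *Each of the following properties of a rational network is in $\Sigma_2^0$: its operator generates a $C_0$-semigroup; it is impedance passive and well-posed; it is impedance passive and exponentially stable.*

*Proof.* By integration by parts, impedance passivity means that a rational Hermitian form is semidefinite on $\ker W_{B,2}$. This is decidable. By Lemma 2.2, the Hille–Yosida theorem and Theorems 2.3 and 2.4, it remains in the three cases to express that, for some $C\in\mathbb N$,
$$
\begin{aligned}
(\lambda-C)^{2l}\|x\|^2&\le C\|(\lambda-A)^lx\|^2 &&(\lambda>C,\ l\ge1,\ x\in D(A^l)),\\
\|\mathcal Cx\|^2&\le C\|\mathcal Bx\|^2+C\|(1+i\omega-\mathcal A)x\|^2&&(\omega\in\mathbb R,\ x\in D(\mathcal A)),\\
\|x\|^2&\le C\|(i\omega-A)x\|^2&&(\omega\in\mathbb R,\ x\in D(A)).
\end{aligned}
$$
Each domain is cut out of a product of Sobolev spaces by finitely many rational boundary conditions. By density, it therefore suffices to test rational $\lambda,\omega$ and polynomials $x$ with coefficients in $\mathbb Q(i,\pi)$. Since $\pi$ is computable and transcendental, both the boundary conditions and each such test are decidable. ∎

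## 3. A class of passive ring networks

### 3.1. The elements

Let $N$ be a positive multiple of $4$ and let $\varepsilon=\pm1$. The *element* $\mathcal E(N,\varepsilon)$ is the scalar equation $\dot x=\mathcal Ax=i\varepsilon x^{(N)}$ on the domain
$$\mathcal D_N=\{x\in H^N(0,\pi)\mid x^{(l)}(\pi)=0\text{ for even }l<N,\ \ x^{(l)}(0)=0\text{ for even }l<N,\ l\ne N/2\}.$$
We use the boundary functionals
$$p(x)=-x^{(N/2)}(0),\qquad q(x)=x^{(N/2-1)}(0),\qquad a=\tfrac12(p+i\varepsilon q),\qquad b=\tfrac12(p-i\varepsilon q).$$
For $x,v\in\mathcal D_N$, integration by parts gives
$$\langle x^{(N)},v\rangle=\langle x^{(N/2)},v^{(N/2)}\rangle-p(x)\overline{q(v)},\tag{3.1}$$
and hence
$$\langle\mathcal Ax,v\rangle+\langle x,\mathcal Av\rangle=2a(x)\overline{a(v)}-2b(x)\overline{b(v)}.\tag{3.2}$$

The functions $\phi_n=(-1)^{N/4-1}\sqrt{2/\pi}\,\sin n\zeta$, $n\ge1$, belong to $\mathcal D_N$ and form an orthonormal basis of $L^2(0,\pi)$. They satisfy $p(\phi_n)=0$ and $q(\phi_n)=\gamma_n:=\sqrt{2/\pi}\,n^{N/2-1}$.

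Let $x\in\mathcal D_N$ and $x_n=\langle x,\phi_n\rangle$. Applying (3.1) to $(\phi_n,x)$ shows that $(n^{N/2}x_n)\in\ell^2$. Thus the sine series of $x$ may be differentiated $N/2-1$ times with uniform convergence. Applying (3.1) also to $(x,\phi_n)$, we obtain for every $\lambda\in\mathbb C$
$$(n^N-\lambda)x_n=\langle x^{(N)}-\lambda x,\phi_n\rangle+\gamma_np(x),\qquad q(x)=\sum_{n\ge1}\gamma_nx_n.\tag{3.3}$$

Define
$$m_N(\lambda)=\sum_{n\ge1}\frac{\gamma_n^2}{n^N-\lambda},\qquad \mu(\omega)=\varepsilon\, m_N(\varepsilon\omega),\qquad \theta(\omega)=\frac{1-i\mu(\omega)}{1+i\mu(\omega)} .$$
The function $m_N$ is positive on $(-\infty,1)$ and increases from $-\infty$ to $+\infty$ between consecutive poles. We call $\theta$ the *phase* of the element, and set $\theta=-1$ at the poles of $\mu$. It is a smooth map from $\mathbb R$ to the unit circle, and it turns clockwise because $\mu'>0$.

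**Lemma 3.1.** *Let $\omega\in\mathbb R$, $x\in\mathcal D_N$ and $r=(i\omega-\mathcal A)x$.*

1. *We have $\|x\|\lesssim\|r\|+\langle\omega\rangle^{1/N-1/2}(|a(x)|+|b(x)|)$.*
2. *There is $v_\omega\in\mathcal D_N$ with $\mathcal Av_\omega=i\omega v_\omega$, $a(v_\omega)=1$ and $b(v_\omega)=\theta(\omega)$. Moreover,*
$$\|v_\omega\|^2+|\theta'(\omega)|\lesssim\langle\omega\rangle^{2/N-1},\qquad |b(x)-\theta(\omega)a(x)|\lesssim\|r\|.$$
3. *If $\omega$ is large and $1\le|\mu(\omega)|\le\infty$, then $\|v_\omega\|\gtrsim\omega^{1/N-1/2}$.*
4. *Let $k\ge1$ and let $\nu$ be an integer nearest to $k$. Then $m_N(-k^N)\asymp 1/k$ and, if $k\neq\nu$,*
$$m_N(k^N)=-\frac{4}{\pi N(k^2-\nu^2)}+O(k^{-1/2}).$$

*Proof.* Put $\lambda=\varepsilon\omega$ and $k=\langle\omega\rangle^{1/N}$, and let $\nu$ be an integer nearest to $k$. For $n\ne\nu$ we have $|n-k|\ge\frac12$ and $|n^N-\lambda|\ge|n-k|\max\{n,k\}^{N-1}$. Using the Cauchy–Schwarz inequality in the last step, we get
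$$\sum_{n\ne\nu}\frac{\gamma_n^2}{|n^N-\lambda|^2}\lesssim k^{-N},\qquad \sum_{n\ne\nu}\frac{\gamma_n^2}{|n^N-\lambda|}\lesssim\sum_{n\ne\nu}\frac1{|n-k|\max\{n,k\}}\lesssim k^{-1/2}.\tag{3.4}$$
Since $\|x^{(N)}-\lambda x\|=\|r\|$, it follows from (3.3) that
$$\|x-x_\nu\phi_\nu\|\lesssim\|r\|+k^{-N/2}|p(x)|,\qquad |q(x)-\gamma_\nu x_\nu|\lesssim\|r\|+k^{-1/2}|p(x)|.\tag{3.5}$$
As $\gamma_\nu\asymp k^{N/2-1}$, this proves (1).

The space $\mathcal D_N$ is defined by $N-1$ conditions, so it contains a nonzero solution $v$ of $v^{(N)}=\lambda v$. If $\lambda=n^N$, then (3.3) shows that $p(v)=0$ and $v\in\mathbb C\phi_n$. Otherwise it shows that $p(v)\ne0$, $q(v)=m_N(\lambda)p(v)$ and $\|v\|^2=m_N'(\lambda)|p(v)|^2$. In both cases we can normalize $a(v)=1$, and then $b(v)=\theta(\omega)$. Off the poles,
$$\|v_\omega\|^2=\frac{4\mu'(\omega)}{1+\mu(\omega)^2}=2|\theta'(\omega)|.$$
Thus (1) and the continuity of $\theta'$ give the first estimate in (2). By (3.2),
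$$2\big(a(x)-b(x)\overline{\theta(\omega)}\big)=-\langle r,v_\omega\rangle,$$
which gives the second.

In (3) we have $|p(v_\omega)|^2+|q(v_\omega)|^2=4$ and $|q(v_\omega)|\ge|p(v_\omega)|$. Hence (3.5) yields $\gamma_\nu\|v_\omega\|\ge1$ for large $\omega$.

The first claim of (4) follows by splitting the series at $n=k$. The second follows from (3.4) and
$$\frac{\nu^{N-2}}{k^N-\nu^N}=\frac1{k^2-\nu^2}\Big(\sum_{l=0}^{N/2-1}(k/\nu)^{2l}\Big)^{-1}=\frac2{N(k^2-\nu^2)}+O(\nu^{-2}).\qquad∎$$

### 3.2. The interconnection

Fix $M\in\mathbb N$ and a finite family of elements $\mathcal E_j$ with phases $z_j(\omega)$. Let $w(\omega)$ be the phase of $\mathcal E(4,1)$. Let $g$ and $h$ be nonzero trigonometric polynomials in $z=(z_j)$ of degree at most $M$, with coefficients in $\mathbb Q(i)$. We write $g(\omega)$ for $g(z(\omega))$, and likewise for other functions of $z$. Expand
$$g(z)\prod_jz_j^M=\sum_\alpha g_\alpha z^\alpha,\qquad h(z)\prod_jz_j^M=\sum_\alpha h_\alpha z^\alpha,$$
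where $\alpha$ runs through all multi-indices with $0\le\alpha_j\le2M$.

For every such $\alpha$ we form a *ring*, a cyclically ordered list of elements made of three consecutive groups:

1. two copies of $\mathcal E(4,1)$;
2. $\alpha_j$ copies of $\mathcal E_j$ for every $j$;
3. $2M-\alpha_j$ copies of $\mathcal E_j$ for every $j$.

The resulting differential equations do not depend on $g$ and $h$.

Let $\mathcal D$ be the product of the domains of all elements in all rings. For $x\in\mathcal D$, collect the boundary values of the elements in vectors $a(x)$ and $b(x)$. Define the permutation matrix $U$ by $(Ub)_l=b_{l^-}$, where $l^-$ is the predecessor of the element $l$ in its ring. Put
$$f_\partial=U^*a-b,\qquad e_\partial=U^*a+b.$$
Summing (3.2) over all elements gives
$$\langle\mathcal Ax,v\rangle+\langle x,\mathcal Av\rangle=\langle f_\partial x,e_\partial v\rangle+\langle e_\partial x,f_\partial v\rangle,\qquad x,v\in\mathcal D.\tag{3.6}$$

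Let $\xi_\alpha$ be the coordinate row vector that selects the last element of the first group of ring $\alpha$. Let $\chi_\alpha$ select the last element of its first two groups taken together, so that $\chi_0=\xi_0$. Let $R$ be the matrix with rows
$$\xi_\alpha-\xi_0\quad(\alpha\ne0)\qquad\text{and}\qquad\sum_\alpha g_\alpha\chi_\alpha,$$
and let $R_h=\sum_\alpha h_\alpha\chi_\alpha\neq0$. The matrix $R$ has full row rank. Indeed, if $g(z)\ne0$, then a vector $b$ with $\xi_\alpha b=1$ and $\chi_\alpha b=z^\alpha$ for all $\alpha$ is annihilated by every row but the last.

For $K=R_h$ or $K=R$, we impose on $x\in\mathcal D$ the conditions
$$f_\partial x+R^*Re_\partial x=K^*u,\qquad y=Ke_\partial x.\tag{3.7}$$
To bring them into the form (1.1), multiply the first equation by an invertible matrix over $\mathbb Q(i)$ that maps $K^*$ to $\left[\begin{smallmatrix}I\\0\end{smallmatrix}\right]$. The rank assumption holds because $f_\partial$, $e_\partial$ and the conditions defining $\mathcal D$ are independent functionals of $\tau$.

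We denote this rational network by $\mathfrak N(g,h)$ if $K=R_h$, and by $\mathfrak N(g)$ if $K=R$. By (3.6),
$$\operatorname{Re}\langle\mathcal Ax,x\rangle=\operatorname{Re}\langle u,y\rangle-\|Re_\partial x\|^2.\tag{3.8}$$
Thus both networks are impedance passive. They have the same operator $A$, which generates a contraction semigroup by Lemma 2.2.

We call $\omega\ge1$ a *resonance* if
$$w(\omega)^2\prod_jz_j(\omega)^{2M}=1\qquad\text{and}\qquad 1\le|m_4(\omega)|\le\infty.$$

**Lemma 3.2.** *For every $\omega_*\ge1$ there is a resonance $\omega$ with $|\omega-\omega_*|\lesssim\omega_*^{3/4}$.*

*Proof.* For $n\ge2$, consider the maximal interval around $n^4$ on which $|m_4|\ge1$. It lies between $(n-1)^4$ and $(n+1)^4$, and on it $w$ runs through half of the unit circle. All phases turn clockwise, so $w^2\prod_jz_j^{2M}$ makes at least one full turn there. ∎

**Proposition 3.3.**

1. *If $|g(\omega)|\gtrsim\langle\omega\rangle^{-1/4}$ on $\mathbb R$, then the semigroup is exponentially stable.*
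2. *If $|h(\omega)|\lesssim|g(\omega)|$ on $\mathbb R$, then $\mathfrak N(g,h)$ is well-posed.*
3. *If the semigroup is exponentially stable, then $|g(\omega)|\gtrsim\omega^{-1/4}$ for all large resonances $\omega$.*
4. *If $\mathfrak N(g,h)$ is well-posed, then $|h(\omega)|\lesssim|g(\omega)|+\omega^{-1/4}$ for all large resonances $\omega$.*

*Proof.* For $x\in\mathcal D$ and $\omega\in\mathbb R$, put
$$r=(i\omega-\mathcal A)x,\qquad \Delta=\|f_\partial x\|+\|Re_\partial x\|+\|r\|,\qquad \beta=\xi_0b(x).$$
Then $a=Ub+O(\Delta)$ and $e_\partial x=2b+O(\Delta)$, so $Rb=O(\Delta)$. In particular $\xi_\alpha b=\beta+O(\Delta)$ for all $\alpha$. By Lemma 3.1(2), each element $l$, with phase $\theta_l$, satisfies $b_l=\theta_l(\omega)b_{l^-}+O(\Delta)$. Going once around each ring, we find
$$\|a\|+\|b\|\lesssim|\beta|+\Delta,\qquad\chi_\alpha b=z(\omega)^\alpha\beta+O(\Delta).$$
We insert this into the last row of $R$, into $R_h$, and into Lemma 3.1(1). As all orders are at least $4$, we obtain
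$$|g(\omega)||\beta|\lesssim\Delta,\qquad |R_he_\partial x|\lesssim|h(\omega)||\beta|+\Delta,\qquad\|x\|\lesssim\langle\omega\rangle^{-1/4}|\beta|+\Delta.\tag{3.9}$$

(1) Let $x\in D(A)$. By (3.7) and (3.8), $\|f_\partial x\|\lesssim\|Re_\partial x\|$ and $\|Re_\partial x\|^2=\operatorname{Re}\langle r,x\rangle$. Hence (3.9) and the hypothesis give
$$\|x\|\lesssim\Delta\lesssim\|r\|+\|r\|^{1/2}\|x\|^{1/2}.$$
Thus $\|x\|\lesssim\|r\|$, and Theorem 2.4 applies.

(2) Let $x$ satisfy $\mathcal Ax=(1+i\omega)x$ and (3.7) with $K=R_h$ and $u=1$. Then $r=-x$ and $y=\mathcal G(1+i\omega)$, and (3.8) reads
$$\|x\|^2+\|Re_\partial x\|^2=\operatorname{Re}y.\tag{3.10}$$
By (3.9) and the hypothesis, $|y|\lesssim\Delta\lesssim1+|y|^{1/2}$. So $y$ is bounded in $\omega$, and Theorem 2.3 applies.

Now let $\omega$ be a large resonance. The product of the phases around each ring equals $1$. Taking in each element a suitable unimodular multiple of $v_\omega$, we therefore obtain $v\in\mathcal D$ with $\mathcal Av=i\omega v$, $f_\partial v=0$ and $\xi_\alpha b(v)=1$ for all $\alpha$. Then $\chi_\alpha b(v)=z(\omega)^\alpha$. Together with Lemma 3.1(2), and Lemma 3.1(3) for the elements of order four, this gives
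$$\|v\|\asymp\omega^{-1/4},\qquad\|Re_\partial v\|=2|g(\omega)|,\qquad|R_he_\partial v|=2|h(\omega)|.\tag{3.11}$$

(3) The function $v$ satisfies the boundary conditions of $\mathfrak N(g)$ with $u=Re_\partial v$. Let $x$ solve $\mathcal Ax=(1+i\omega)x$ with the same boundary conditions and input. By (3.8),
$$\|x\|^2=\operatorname{Re}\langle u,y\rangle-\|y\|^2\le\tfrac14\|u\|^2=|g(\omega)|^2.$$
Moreover $v-x\in D(A)$ and $(i\omega-A)(v-x)=x$. Theorem 2.4 gives $\|v\|\lesssim\|x\|\le|g(\omega)|$, and the claim follows from (3.11).

(4) Take $x$ as in (2). Then (3.6) becomes
$$\langle x,v\rangle=\overline{R_he_\partial v}-\langle Re_\partial x,Re_\partial v\rangle .$$
By the Cauchy–Schwarz inequality, (3.10) and (3.11),
$$4|h(\omega)|^2\le\big(\|v\|^2+4|g(\omega)|^2\big)\operatorname{Re}\mathcal G(1+i\omega).$$
The last factor is bounded by Theorem 2.3. ∎

## 4. Analysis of well-posedness

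Fix integers $d,D\ge1$, and let $Q\in\mathbb Z[X_1,\dots,X_d]$ have degree at most $D$. Put
$$L=16D,\qquad N_j=2^{d+7-j}L\quad(0\le j\le d+1),\qquad M=N_0.$$
We apply Section 3.2 to the elements
$$\mathcal E_j=\mathcal E(N_j,1)\quad(0\le j\le d+1),\qquad\mathcal E_{d+2}=\mathcal E(N_0,-1).$$
Let $\mu_j$ and $z_j$ be their functions $\mu$ and $\theta$, and define
$$t_j=\frac{|1-z_j|^2}4=\frac{\mu_j^2}{1+\mu_j^2},\qquad\Pi=t_0t_1\cdots t_{d+1},\qquad\sigma=t_{d+2}.$$
These are trigonometric polynomials with values in $[0,1]$. By Lemma 3.1(4),
$$\sigma(\omega)\asymp\omega^{-2/N_0},\qquad\omega\ge1.\tag{4.1}$$

For $j\le d+1$ let $\eta_j=-4/(N_j\mu_j)\in\mathbb R\cup\{\infty\}$. Then
$$t_j=\Big(1+\frac{N_j^2\eta_j^2}{16}\Big)^{-1},\qquad t_j\eta_j=\frac2{N_j}\operatorname{Im}z_j,\qquad t_j\eta_j^2=\frac{16}{N_j^2}(1-t_j).\tag{4.2}$$
With the homogenization $\tilde Q(X_0,\dots,X_d)=X_0^DQ(X_1/X_0,\dots,X_d/X_0)$, we set
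$$\Psi=(\eta_0-3)^2+\tilde Q(\eta_0,\dots,\eta_d)^2,\qquad F=\sigma+\Pi^L\big(\Psi-\tfrac14\big).$$
By (4.2), $\Pi^D\Psi$ extends to a trigonometric polynomial. Hence $F$ is a real-valued trigonometric polynomial of degree at most $L$, and $F=\sigma$ wherever $\Pi=0$. Its coefficients lie in $\mathbb Q(i)$ and can be computed from $Q$.

We call a frequency $\omega$ *critical* if
$$\Pi(\omega)>0,\qquad\Psi(\omega)<\tfrac12,\qquad\sigma(\omega)<\tfrac12\Pi(\omega)^L.$$
Critical frequencies satisfy $\omega\ge1$, because $\eta_0<0$ on $(-\infty,1)$. At every other frequency,
$$F\ge\tfrac16(\sigma+\Pi^L)\gtrsim\langle\omega\rangle^{-1/16}.\tag{4.3}$$
The first inequality follows by checking the failure of each of the three conditions. For the second, note that $\sigma+\Pi^L$ is continuous and positive, since $\sigma>0$ for $\omega>-1$ and $\Pi>0$ for $\omega<1$. For $\omega\ge1$ we use (4.1). For $\omega\le-1$, Lemma 3.1(4) gives $t_j\asymp|\omega|^{-2/N_j}$ for $j\le d+1$, and $2L\sum_{j\le d+1}1/N_j\le1/16$.

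The next lemma links frequencies to integer zeros of $Q$.

**Lemma 4.1.**

1. *There is $\omega_0$ such that for every critical $\omega\ge\omega_0$ some zero $c\in\mathbb Z^d$ of $Q$ satisfies $|\eta_1(\omega)-\pi c_1|<1$.*
2. *For every zero $c\in\mathbb Z^d$ of $Q$ there are arbitrarily large $\omega_*$ with $F(\omega_*)=0$ and $|\eta_1(\omega_*)-\pi c_1|<1$.*

*Proof.* Let $\omega$ be large. For $0\le j\le d+1$, put $k_j=\omega^{1/N_j}$, let $\nu_j$ be an integer nearest to $k_j$, and put $\delta_j=k_j^2-\nu_j^2$. Since $k_{j+1}=k_j^2$,
$$\delta_j=(\nu_{j+1}-\nu_j^2)+\frac{\delta_{j+1}}{k_{j+1}+\nu_{j+1}},\qquad0\le j\le d.\tag{4.4}$$
We also have
$$\min\{|\eta_j|,|\delta_j|\}\le k_j^{1/8}\quad\Longrightarrow\quad|\eta_j-\pi\delta_j|\lesssim k_j^{-1/4}.\tag{4.5}$$
Indeed, $\eta_j$ and $\delta_j$ vanish simultaneously. If they do not vanish, Lemma 3.1(4) states that $1/\eta_j-1/(\pi\delta_j)=O(k_j^{-1/2})$. Under the hypothesis of (4.5), both $\eta_j$ and $\delta_j$ are therefore $O(k_j^{1/8})$. Multiplying by $\pi\eta_j\delta_j$ gives the conclusion.

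(1) If $\omega$ is critical, then $t_j^L\ge\Pi^L>\sigma\gtrsim k_0^{-2}$ for $j\le d+1$. By (4.2), $|\eta_j|\lesssim k_0^{1/L}\le k_0^{1/16}$. Define the integers $c_j=\nu_{j+1}-\nu_j^2$. From (4.5) and (4.4) we get
$$|\eta_j-\pi c_j|\lesssim k_0^{-1/4},\qquad0\le j\le d.$$
Since $|\eta_0-3|<1$, this forces $c_0=1$ for large $\omega$. The mean value theorem now gives
$$|\tilde Q(\eta_0,\dots,\eta_d)-\pi^DQ(c_1,\dots,c_d)|\lesssim k_0^{D/L-1/4}=k_0^{-3/16}.$$
As $|\tilde Q(\eta_0,\dots,\eta_d)|<1$, the integer $Q(c_1,\dots,c_d)$ vanishes for large $\omega$.

(2) Put $c_0=1$. For a large integer $n_0$, define $n_{j+1}=n_j^2+c_j$ for $0\le j\le d$, and let $\omega=n_{d+1}^{N_{d+1}}$. Then $k_{d+1}=n_{d+1}$ and
$$k_j^2-n_j^2=c_j+(k_{j+1}-n_{j+1}).$$
Let $n_0\to\infty$. Descending induction on $j$ shows that $k_j-n_j\to0$, so eventually $\nu_j=n_j$, and $\delta_j\to c_j$ for $j\le d$. By (4.5), $\eta_j\to\pi c_j$ for $j\le d$, while $\eta_{d+1}=0$. Consequently $\Pi$ has a positive limit, $\Psi\to(\pi-3)^2<\frac14$, and $\sigma\to0$. For large $n_0$ we thus have
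$$\omega\ge\omega_0,\qquad F(\omega)<0,\qquad|\eta_1(\omega)-\pi c_1|<1.$$

The poles of $\mu_0$ are not critical, because $\eta_0=0$ there. So $F$ is positive at these poles by (4.3), and it has a first zero $\omega_*>\omega$. Again by (4.3), every point of $[\omega,\omega_*]$ is critical. On this interval $\eta_1$ is continuous and, by (1), at distance less than $1$ from $\pi\mathbb Z$. Hence it stays at distance less than $1$ from $\pi c_1$. ∎

For $\kappa\in\{\frac18,\frac14\}$ we define
$$h_\kappa=\sigma^{\kappa N_0/2},\qquad g_\kappa=F^2+t_1h_\kappa.$$
The exponent $\kappa N_0/2$ is an integer larger than $2$. Both functions are nonzero trigonometric polynomials over $\mathbb Q(i)$ of degree at most $M$. By (4.1), $h_\kappa(\omega)\asymp\omega^{-\kappa}$ for $\omega\ge1$.

**Proposition 4.2.**

1. *For every $Q$, we have $g_{1/8}(\omega)\gtrsim\langle\omega\rangle^{-1/4}$ on $\mathbb R$.*
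2. *If $S(Q)$ is finite, then $g_\kappa(\omega)\gtrsim h_\kappa(\omega)+\langle\omega\rangle^{-\kappa}$ on $\mathbb R$.*
3. *If $S(Q)$ is infinite, then $\omega^\kappa g_\kappa(\omega)\to0$ along a sequence of resonances tending to infinity.*

*Proof.* At non-critical frequencies, (4.3) gives
$$g_\kappa\ge F^2\gtrsim\sigma^2+\langle\omega\rangle^{-1/8}\ge h_\kappa+\langle\omega\rangle^{-\kappa}.$$
At critical frequencies we have $g_\kappa\ge t_1h_\kappa\asymp t_1\omega^{-\kappa}$ and $t_1\ge\Pi^L>\sigma\gtrsim\omega^{-1/8}$. This proves (1). It also bounds $t_1$ from below at the critical frequencies $\omega\le\omega_0$. If $S(Q)$ is finite, then Lemma 4.1(1) and (4.2) bound $t_1$ from below at the remaining critical frequencies. This proves (2).

For (3), fix a zero $c$ of $Q$ and let $\omega_*\to\infty$ as in Lemma 4.1(2). Then $|\eta_1(\omega_*)|\ge|c_1|$, so $t_1(\omega_*)\le(1+c_1^2)^{-1}$. Choose a resonance $\omega$ near $\omega_*$ by Lemma 3.2. Since $2/N_j\le1/16$, Lemma 3.1(2) gives
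$$|z_j(\omega)-z_j(\omega_*)|\lesssim\omega^{3/4}\,\omega^{1/16-1}=\omega^{-3/16},\qquad0\le j\le d+2.$$
Therefore $F(\omega)^2\lesssim\omega^{-3/8}$ and $t_1(\omega)=t_1(\omega_*)+o(1)$. Along these resonances,
$$\limsup\ \omega^\kappa g_\kappa(\omega)\le\frac C{1+c_1^2},$$
with $C$ independent of $c$. Since $|c_1|$ can be taken arbitrarily large, the claim follows. ∎

We can now prove the main result.

**Theorem 4.3.** *The rational network $\mathfrak N_1(Q)=\mathfrak N(g_{1/8},h_{1/8})$ can be computed from $Q$. Its differential equations have the form $\dot x_l=\pm i\,x_l^{(N)}$ on $(0,\pi)$, with various orders $N$, and depend only on $d$ and $D$. It has one input and one output, and it is impedance passive and exponentially stable. It is well-posed if and only if $S(Q)$ is finite.*

*Proof.* The structural assertions and passivity hold by construction. Exponential stability follows from Propositions 4.2(1) and 3.3(1). If $S(Q)$ is finite, the network is well-posed by Propositions 4.2(2) and 3.3(2). If $S(Q)$ is infinite, then along the resonances of Proposition 4.2(3),
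$$g_{1/8}(\omega)+\omega^{-1/4}=o(\omega^{-1/8}),\qquad h_{1/8}(\omega)\asymp\omega^{-1/8}.$$
By Proposition 3.3(4), the network is not well-posed. ∎

To treat semigroup generation we use a truncated form of the Lax–Phillips construction [20]. Let $\mathfrak N_2(Q)$ be obtained from $\mathfrak N_1(Q)$ by adding two transport equations on $(0,\pi)$:
$$\dot\varphi=\varphi',\qquad\dot\psi=\psi',\qquad\varphi(\pi)=0,\qquad\mathcal Bx=\varphi(0),\qquad\psi(\pi)=\mathcal Cx.$$
This is a rational network without inputs and outputs.

**Theorem 4.4.** *The operator $A_2$ of $\mathfrak N_2(Q)$ generates a $C_0$-semigroup if and only if $S(Q)$ is finite.*

*Proof.* By Theorem 4.3, it suffices to show that $A_2$ is a generator exactly when $\mathfrak N_1(Q)$ is well-posed. For $\operatorname{Re}s>0$, the resolvent equation for $A_2$ can be solved successively for $\varphi$, $x$ and $\psi$. Hence $s\in\rho(A_2)$.

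Suppose that $A_2$ is a generator. Its resolvent is then bounded on some line $s=\gamma+i\omega$ with $\gamma>0$. The last component of $(s-A_2)^{-1}(0,e^{i\omega\zeta},0)$ is
$$\psi(\zeta)=\frac{1-e^{-\gamma\pi}}\gamma\,e^{s(\zeta-\pi)}\,\mathcal G(s).$$
So $\mathcal G$ is bounded on this line, and $\mathfrak N_1(Q)$ is well-posed by Theorem 2.3.

Conversely, let $\mathfrak N_1(Q)$ be well-posed. Given an initial state $(x_0,\varphi_0,\psi_0)$, let $u$ be $\varphi_0$ extended by zero, and let $(x,y)$ be the corresponding mild solution. Put
$$\varphi(\zeta,t)=u(\zeta+t),\qquad\psi(\zeta,t)=\begin{cases}\psi_0(\zeta+t),&\zeta+t<\pi,\\ y(\zeta+t-\pi),&\zeta+t\ge\pi.\end{cases}$$
By well-posedness and time invariance, this defines a $C_0$-semigroup. For large $\operatorname{Re}s$, the Laplace transforms satisfy
$$\hat x(s)\in D(\mathcal A),\qquad(s-\mathcal A)\hat x(s)=x_0,\qquad\mathcal B\hat x(s)=\hat u(s),\qquad\mathcal C\hat x(s)=\hat y(s).$$
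This holds for the classical solutions with $x_0\in D(A)$ and $\varphi_0\in C_c^\infty(0,\pi)$, and it extends to all data by continuity. The formulas for $\varphi$ and $\psi$ now show that the Laplace transform of the semigroup is $(s-A_2)^{-1}$. Its generator is therefore $A_2$. ∎

**Corollary 4.5.** *There is a fixed finite system of equations $\dot x_l=\pm i\,x_l^{(N)}$ on $(0,\pi)$, of various orders, with the following properties.*

1. *The set of rational boundary matrices that make it impedance passive and well-posed is $\Sigma_2^0$-complete. The problem remains $\Sigma_2^0$-hard for networks known to be impedance passive and exponentially stable, with one input and one output.*
2. *After two transport equations are added, the set of rational boundary matrices for which the operator generates a $C_0$-semigroup is $\Sigma_2^0$-complete.*

*Proof.* Choose a $\Sigma_2^0$-complete set and a polynomial $P$ for it as in Lemma 2.5. Let $D$ be the total degree of $P$. By Theorems 4.3 and 4.4, the maps $e\mapsto\mathfrak N_1(P(e,\cdot))$ and $e\mapsto\mathfrak N_2(P(e,\cdot))$ are the required reductions. Membership in $\Sigma_2^0$ is Lemma 2.6. ∎

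**Remark 4.6.** The corollary excludes more than a single test. Consider any computable sequence of decidable sufficient conditions for well-posedness or for generation, such as matrix inequalities of increasing size. Some rational network has the property and satisfies none of the conditions, for otherwise the property would be semi-decidable. The same holds for sufficient conditions for the failure of either property.

## 5. Exponential stability, exact controllability and exact observability

For the networks $\mathfrak N(g)$, the three properties coincide by a standard energy argument.

**Lemma 5.1.** *The network $\mathfrak N(g)$ is well-posed. It is exactly controllable if and only if it is exactly observable, and this holds if and only if its semigroup is exponentially stable.*

*Proof.* By (3.8), classical solutions satisfy
$$\frac d{dt}\|x\|^2=2\operatorname{Re}\langle u,y\rangle-2\|y\|^2\le\|u\|^2-\|y\|^2,$$
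which proves well-posedness. For $u=0$ we get
$$2\|y\|_{L^2(0,t)}^2=\|x_0\|^2-\|T(t)x_0\|^2.$$
Thus exact observability means that $\|T(t)\|<1$ for some $t$. This is equivalent to exponential stability.

Let $A'$ be the restriction of $-\mathcal A$ to $\{v\in\mathcal D\mid f_\partial v=R^*Re_\partial v\}$. For $v\in D(A')$ and $x\in D(\mathcal A)$, identity (3.6) gives
$$\operatorname{Re}\langle A'v,v\rangle=-\|Re_\partial v\|^2,\qquad\langle\mathcal Ax,v\rangle=\langle x,A'v\rangle+\langle\mathcal Bx,Re_\partial v\rangle .$$
By Lemma 2.2, $A'$ is a generator. Since $A'\subseteq A^*$, we conclude that $A'=A^*$. Differentiating $\langle x(r),T(t-r)^*v\rangle$ along a classical solution shows that $(\Phi_t^*v)(r)=Re_\partial T(t-r)^*v$ for $v\in D(A^*)$. Hence
$$2\|\Phi_t^*v\|^2=\|v\|^2-\|T(t)^*v\|^2,\qquad v\in X.$$
The map $\Phi_t$ is onto exactly when $\Phi_t^*$ is bounded below, that is, when $\|T(t)\|<1$. ∎

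**Theorem 5.2.** *The rational network $\mathfrak N_3(Q)=\mathfrak N(g_{1/4})$ can be computed from $Q$ and has the same differential equations as $\mathfrak N_1(Q)$. It is impedance passive and well-posed. Each of exponential stability, exact controllability and exact observability holds if and only if $S(Q)$ is finite.*

*Proof.* If $S(Q)$ is finite, then Propositions 4.2(2) and 3.3(1) give exponential stability. If $S(Q)$ is infinite, then Propositions 4.2(3) and 3.3(3) exclude it. Lemma 5.1 gives the remaining assertions. ∎

The proof of Corollary 4.5, applied to $\mathfrak N_3$, yields the following.

**Corollary 5.3.** *Consider the well-posed impedance passive rational networks with the fixed differential equations of Corollary 4.5(1). For these networks, exponential stability, exact controllability and exact observability are $\Sigma_2^0$-hard. Exponential stability of impedance passive rational networks is $\Sigma_2^0$-complete.*

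**Remark 5.4.** Complex coefficients are only a convenience. Separating real and imaginary parts replaces $i$ by $\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$, the leading coefficient of the Euler–Bernoulli beam, and preserves all five properties. The results therefore hold for real networks with matrices over $\mathbb Q$, with twice as many inputs and outputs.

## 6. Examples

### 6.1. Two coupled fourth-order equations

Number theory enters already for a single order. Let $\beta>0$ and consider
$$\frac{\partial x}{\partial t}=i\frac{\partial^4}{\partial\zeta^4}\mathcal Hx,\qquad\mathcal H=\begin{bmatrix}1&0\\0&\beta^4\end{bmatrix},$$
with both components of $\mathcal Hx$ in $\mathcal D_4$. Write $p_j=-(\mathcal Hx)_j''(0)$ and $q_j=(\mathcal Hx)_j'(0)$, and choose
$$u=p_1-p_2,\qquad0=p_2+i(q_1+q_2),\qquad y=iq_1.$$
By (3.1), $\operatorname{Re}\langle\mathcal Ax,x\rangle=\operatorname{Re}(u\bar y)-|p_2|^2$. So the system is impedance passive for every $\beta$.

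**Proposition 6.1.** *This system is well-posed if and only if $\beta$ is badly approximable, that is, $\liminf_{l\to\infty}l\operatorname{dist}(l\beta,\mathbb Z)>0$.*

*Proof.* Let $s=1+i\omega$. If $\mathcal Ax=sx$, then (3.3) gives $iq_j=Z_jp_j$, where
$$Z_1=\frac2\pi\sum_{n\ge1}\frac{n^2}{s-in^4},\qquad Z_2=\frac2\pi\sum_{l\ge1}\frac{\beta^4l^2}{s-i\beta^4l^4}.$$
Put $Y_1=Z_1$ and $Y_2=1+Z_2$. The boundary conditions yield
$$\mathcal G(s)=\Big(\frac1{Y_1}+\frac1{Y_2}\Big)^{-1}=Y_j-\frac{Y_j^2}{Y_1+Y_2},\qquad j=1,2.$$
Since $\operatorname{Re}(Y_1+Y_2)\ge1$, the function $\mathcal G(1+i\omega)$ is bounded exactly when $\min\{|Z_1|,|Z_2|\}$ is bounded.

Both $Z_1$ and $Z_2$ are bounded for $\omega\le0$. For large positive $\omega$, let $n$ and $l$ be integers nearest to $\omega^{1/4}$ and $\omega^{1/4}/\beta$. By (3.4), $Z_1$ and $Z_2$ differ by $O(1)$ from their $n$-th and $l$-th terms. Hence the minimum is unbounded if and only if, along some sequence $\omega\to\infty$,
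$$|\omega-n^4|+|\omega-\beta^4l^4|=o(\omega^{1/2}).$$
Such a sequence exists exactly when $|n^4-\beta^4l^4|=o(l^2)$ along a sequence of pairs with $l\to\infty$. This is equivalent to $l\,|n-\beta l|\to0$ along such a sequence. Theorem 2.3 completes the proof. ∎

The badly approximable numbers are dense and have measure zero. Therefore no finite combination of polynomial equations and inequalities in the matrices characterizes well-posedness of passive fourth-order systems.

The system is ill-posed for $\mathcal H=\operatorname{diag}(1,1)$ and well-posed for $\mathcal H=\operatorname{diag}(1,4)$. For $\mathcal H=\operatorname{diag}(1,2)$ it is well-posed exactly when the continued fraction of $2^{1/4}$ has bounded partial quotients. As far as we know, this question is open; see the discussion in [5].

### 6.2. First-order systems with a singular mass matrix

In the variables $v_j=x^{(j)}$, $0\le j<N$, the element $\mathcal E(N,\varepsilon)$ becomes
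$$\operatorname{diag}(1,0,\dots,0)\,\dot v=P_1v'+P_0v.$$
The only nonzero entries are $(P_1)_{j,N-1-j}=i\varepsilon(-1)^j$ for $0\le j<N$ and $(P_0)_{j,N-j}=-i\varepsilon(-1)^j$ for $1\le j<N$. Thus $P_1$ is self-adjoint and invertible, and $P_0$ is skew-adjoint. All boundary conditions involve only $v(0)$ and $v(\pi)$. The undecidability results therefore also hold for first-order port-Hamiltonian descriptor systems, with the state space determined by the mass matrix.

## 7. Conclusion and perspectives

For rational port-Hamiltonian networks of mixed order on $(0,\pi)$, we have shown that well-posedness, semigroup generation, exponential stability, exact controllability and exact observability are undecidable. The matrix characterizations known for orders one and two therefore have no effective extension to this class.

The orders in our construction are very large, and we have not tried to reduce them. It would be interesting to know the smallest maximal order at which undecidability occurs. We also leave open whether well-posedness is decidable for rational systems of a single order with invertible leading coefficient. By Proposition 6.1, an algorithm for order four would decide which fourth roots of positive rational numbers are badly approximable.
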